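# Limiting Extrapolation Without a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning when the only assumption is that a function class $\mathcal F$ contains the optimal action-value function. Anchor-based methods handle this case by querying a generative model at a few state-action pairs, which an online learner may never reach. We prove that, in the minimax sense, the generative model is nearly useless. Suppose features can be scaled down, as for linear models with bounded features. Then any planner that reaches accuracy $\epsilon$ with $N$ queries implies an online learner that reaches almost the same accuracy in $\tilde O(H(N+H^2/\epsilon^2)\log|\mathcal F|)$ episodes, where $H$ is the horizon. This holds for any number of actions and arbitrary stochastic dynamics, even if the planner is told the transition model. Both sample complexities are governed by the number of anchor samples needed to expose every function that overestimates the optimal value. An on-policy version of this quantity characterizes online learning for every class, scalable or not. As applications, we obtain an online counterpart of anchor-based value iteration and polynomial guarantees for polynomial, Fourier and radial bases.

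## 1 Introduction

A basic requirement on a value function approximator is that it represent the optimal action-value function $Q^\star$. Most guarantees for online reinforcement learning (RL) ask for much more, such as closure under the Bellman operator or a low-rank Bellman error [JLM21; Du+21]. Which function classes can be learned online from realizability of $Q^\star$ alone is poorly understood.

More is known when a generative model is available. Zanette et al. [Zan+19] estimate $Q^\star$ at $k$ *anchor* points and extend the estimates linearly. If the extension amplifies errors by at most $C$, their algorithm LAVIER needs $\tilde O(kH^5C^{2H}/\epsilon^2)$ queries, whatever the dynamics. Some condition of this kind is unavoidable, since general linear features require exponentially many queries [WAS21; WSG22]. Zanette et al. name online learning as a next goal.

The obstacle is that an online learner cannot choose where to sample. The informative states may be reached with exponentially small probability, and their Bellman backups cannot be resampled. The available evidence suggests that this matters. With linear $Q^\star$ and a constant action gap, a generative model gives polynomial sample complexity [Du+20], while online learning is exponentially hard [WWK21]. Other positive results under realizability also rely on revisiting states [Li+21; MFR24].

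In this paper, we show that this advantage disappears when realizability is the only assumption and features can be scaled down. The minimax sample complexities of online RL, of planning with a generative model, and of planning with *known transitions* then agree up to a factor polynomial in the horizon and linear in the metric entropy of the class. For linear models the factor is $\mathrm{poly}(d,H)$. To our knowledge, no polynomial relation between online and simulator-based learning was known in this setting, even for linear models.

The proof passes through anchors. First, every planner yields a weighted set of anchors whose Bellman residuals expose all functions that overestimate the optimal value. Second, anchors can be assumed reachable. If no policy collects much residual in some MDP, we make the informative states more likely and shrink their features by the same factor. In the resulting MDP, no single state-action pair has much residual. Third, reachable anchors suffice for online learning, by a Bayesian argument that needs no resampling.

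The results are information-theoretic. The learner comes from a minimax theorem and is not computationally efficient.

## 2 Preliminaries

Fix a horizon $H$, a finite action set $\mathcal A$ and a feature set $\mathcal X$. An *instance* $\mathcal M$ consists of:

- finite state spaces $\mathcal S_1,\dots,\mathcal S_H$ of any size, and an initial distribution $\rho$;
- a map $\phi$ from states to $\mathcal X$, which need not be injective;
- for each pair $(s,a)$, a joint law of the reward and the next state.

The transition $p(\cdot|s,a)$ is a sub-probability on the next layer, and the missing mass ends the episode. Rewards lie in $[-3,3]$ and their means $r(s,a)$ lie in $[-2,2]$.¹

Policies may be randomized and history-dependent. We write $J(\pi)$ for the expected return, $J^\star$ for its maximum, and $d^\pi(s,a)$ for the probability that $\pi$ visits $(s,a)$. The vectors $d^\pi$ form the convex hull of those of the deterministic Markov policies [Put94].

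The class $\mathcal F$ is a set of tuples $f=(f_1,\dots,f_H)$ with $f_t:\mathcal X\times\mathcal A\to[-1,1]$. We denote by $\mathcal N(\gamma)$ the size of its smallest sup-norm $\gamma$-net contained in $\mathcal F$, and assume it is finite. For $s\in\mathcal S_t$, let $Q^f(s,a)=f_t(\phi(s),a)$ and $V^f(s)=\max_aQ^f(s,a)$. An instance has *approximation error* at most $\epsilon^{app}$ if $\|Q^f-Q^\star\|_\infty\le\epsilon^{app}$ for some $f\in\mathcal F$. It is *realizable* if this holds with $\epsilon^{app}=0$.

We call $\mathcal F$ *scalable* if for every $x\in\mathcal X$ and $c\in[0,1]$ there is a feature $c\cdot x\in\mathcal X$ such that
$$f_t(c\cdot x,a)=c\,f_t(x,a)\qquad\text{for all }f,t,a.$$
In a *linear* class, $x=(x_a)_{a\in\mathcal A}$ lists one vector of a set $\Phi\subset\mathbb R^d$ per action, and $f_t(x,a)=w_t^\top x_a$. Such a class is scalable if $\Phi$ is star-shaped about the origin, whatever the set of allowed weights. ReLU networks without biases on a ball are also scalable. Any class embeds in a scalable one with the same covering numbers, by using features $(c,x)$ and functions $c f_t(x,a)$.

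We compare three forms of access.

- An *online* learner plays episodes and sees only features and rewards.
- A *generative* learner knows the states, $\phi$ and $\rho$, and may sample the reward and next state of any pair.
- A *known-dynamics* learner also knows $p$, so that only the rewards are unknown.

Let $N_{\rm on}(\epsilon)$, $N_{\rm gen}(\epsilon)$ and $N_{\rm kn}(\epsilon)$ be the smallest budgets with which such a learner returns an $\epsilon$-optimal policy with probability at least $2/3$ on every realizable instance. The first counts episodes and the others count queries. Clearly
$$N_{\rm kn}(\epsilon)\le N_{\rm gen}(\epsilon)\le H\,N_{\rm on}(\epsilon).\tag{1}$$

¹ The bound on the means is automatic when $|Q^\star|\le1$. The planner in our reduction must accept signed rewards. For linear models this costs one constant feature and a factor $6H$ in accuracy: pad ended episodes with zero rewards and zero features, then replace each reward $R$ by $(R+3)/(6H)$.

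## 3 Online Learning from Anchor Points

For any instance, realizable or not, define the *residual* and the *excess* of $f\in\mathcal F$ by
$$e^f(s,a)=Q^f(s,a)-r(s,a)-\sum_{s'}p(s'|s,a)V^f(s'),\qquad \mathrm{ex}(f)=\mathbb E_{s\sim\rho}V^f(s)-J^\star .$$
A function with positive excess promises more than any policy delivers. Its residual must be nonzero somewhere, and the role of anchors is to detect this.

A *design* is a nonnegative weight $n(s,a)$ on state-action pairs, and its *size* is the total weight. Given a tolerance $\xi\ge0$, let $\ell(u)=(|u|-\xi)_+^2$.

**Definition 1** (Anchor complexity). *A design is $(\epsilon,\xi)$-safe if*
$$\sum_{s,a}n(s,a)\,\ell\big(e^f(s,a)\big)\ge1\qquad\text{for every }f\in\mathcal F\text{ with }\mathrm{ex}(f)>\epsilon .$$
*We let $K(\epsilon,\xi)$ be the supremum, over all instances, of the smallest size of a safe design. We let $K_{\rm on}(\epsilon,\xi)$ be the supremum, over all instances, of the smallest $m$ such that $m\,d^\pi$ is safe for some policy $\pi$. We omit $\xi$ when it is zero.*

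These quantities involve neither noise nor interaction, since the design is chosen with full knowledge of the instance. In [Zan+19], by comparison, anchors depend only on the features.

### 3.1 Necessity and Reachability of Anchors

We first show that every successful learner yields a safe design. All proofs are in the appendix.

**Lemma 1** (Anchors are necessary). *For every class and $0<\alpha\le\epsilon\le1$,*
$$K(\epsilon+3\alpha)\le N_{\rm kn}(\epsilon)+\frac{3H^2}{\alpha^2},\qquad K_{\rm on}(\epsilon+3\alpha)\le N_{\rm on}(\epsilon)+\frac{3H}{\alpha^2}.$$

The design consists of the queries that the learner makes and the pairs that its output policy visits. For a planner, the queried pairs may be almost impossible to reach. The next lemma removes this difficulty.

**Lemma 2** (Anchors can be made reachable). *If $\mathcal F$ is scalable, then for all $\epsilon,\alpha>0$ and $\xi\ge0$,*
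$$K_{\rm on}(\epsilon+\alpha,\xi)\le\frac{\epsilon}{4\alpha}\,K(\epsilon,\xi).$$

On a single instance, the best on-policy design can be exponentially larger than the best design. Lem. 2 says that there is then another instance on which every safe design is large.

To build it, let $I(s)$ be the largest expected total of squared residuals that a policy can collect from $s$. We divide the features and rewards at $s$ by a weight $w(s)$ that is affine in $I(s)$, and we multiply the transitions by $w(s')/w(s)$. The Bellman equation for $I$ guarantees that the new transitions have mass at most one. States that were informative but rare now carry a signal too weak to be useful.

### 3.2 Sample Complexity of Online Learning

It remains to learn online when $K_{\rm on}$ is small. The learner cannot compute a safe design for the unknown MDP, and it cannot estimate squared residuals without resampling. We avoid both problems by starting from a prior $\nu$ over instances.

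Give each instance a *label* $(g,v)$, where $g$ belongs to a net of $\mathcal F$ and approximates $Q^\star$, and $v$ approximates $J^\star$. Under any prior, the predictive law of the observed histories is itself a known instance, the *history MDP*, and Def. 1 applies to it.

**Algorithm 1** Learner for a given prior (details in App. D).

```
Input: prior ν, accuracies ε and α, budget T
for episode = 1, ..., T do
    m ← a median of v under ν
    M̄ ← history MDP of ν conditioned on v ≤ m
    if the optimal value of M̄ is at least m − ε − 2α then
        return an optimal policy of M̄
    play the policy whose trajectory is most informative about the label
    replace ν by the posterior
end for
return any policy
```

If the algorithm does not stop, at least half of the posterior promises more than $\bar{\mathcal M}$ delivers. A safe on-policy design for $\bar{\mathcal M}$ then provides a policy that reveals information about the label. The total information is at most the entropy of the label, however complex the dynamics are. The minimax theorem removes the prior.

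**Lemma 3** (Reachable anchors suffice). *Let $\mathcal F$ be any class, $0<\alpha\le\epsilon\le1$, $0\le\xi\le\alpha/2$ and $\delta\in(0,1)$. Let $L\ge\max\{HK_{\rm on}(\epsilon,\xi),H^2/\alpha^2\}$ be finite and $\gamma=1/(8\sqrt L)$. There is an online learner that uses*
$$O\Big(\frac\epsilon\alpha\,L\,\ln\frac2\delta\,\ln\frac{2L\,\mathcal N(\gamma)}\delta\Big)$$
*episodes and, on every instance with approximation error at most $\xi/2$, returns an $(\epsilon+5\alpha)$-optimal policy with probability at least $1-\delta$.*

Combining the three lemmas gives our main result, a converse to (1).

**Theorem 1.** *Let $\mathcal F$ be scalable, $\epsilon\in(0,1/2]$, $\theta\in(0,1]$ and $\delta\in(0,1)$. Set*
$$B=\frac H\theta\Big(N_{\rm kn}(\epsilon)+\frac{H^2}{\theta^2\epsilon^2}\Big),\qquad\gamma=\frac1{216\sqrt B}.$$
*There is an online learner that, on every realizable instance, returns a $(1+\theta)\epsilon$-optimal policy with probability at least $1-\delta$ after*
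$$O\Big(\frac B\theta\,\ln\frac2\delta\,\ln\frac{2B\,\mathcal N(\gamma)}\delta\Big)$$
*episodes.*

The bound is nearly linear in the planner's budget, and the accuracy is preserved up to an arbitrarily small relative loss. Nothing is assumed about the dynamics, and the reduction keeps the class, the horizon and the action set unchanged. Since the planner knows the transitions, its task is a pure-exploration bandit problem over state-action pairs. Thm. 1 says that exploration and unknown dynamics together add only a factor of about $H\ln\mathcal N$ to the worst case of that problem.

The same lemmas identify the sample complexity, also for classes that are not scalable. Below, $\tilde O$ hides logarithmic factors, and $\mathcal N$ is evaluated at the scale given by Lem. 3.

**Theorem 2.** *For every class and $\epsilon\in(0,1/2]$,*
$$N_{\rm on}(\epsilon)\ge K_{\rm on}(4\epsilon)-\frac{3H}{\epsilon^2},\qquad N_{\rm on}(6\epsilon)\le\tilde O\Big(\Big(HK_{\rm on}(\epsilon)+\frac{H^2}{\epsilon^2}\Big)\ln2\mathcal N\Big).$$
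*For every scalable class, moreover,*
$$N_{\rm kn}(\epsilon)\ge K(4\epsilon)-\frac{3H^2}{\epsilon^2},\qquad N_{\rm on}(7\epsilon)\le\tilde O\Big(\Big(HK(\epsilon)+\frac{H^2}{\epsilon^2}\Big)\ln2\mathcal N\Big).$$

Thus a scalable class of polynomial entropy is learnable with polynomially many samples, under any of the three forms of access, exactly when its anchor complexity is polynomial.

## 4 Anchor Complexity and Amplification Factor

We now bound $K$ by the geometric quantities of [Zan+19]. Say that $\mathcal F$ *has $k$ anchors with amplification $C\ge1$* if, for every $t$, every finite set $Y\subset\mathcal X\times\mathcal A$ has a subset $Y_0$ of at most $k$ points with
$$\max_Y|f_t-f'_t|\le C\max_{Y_0}|f_t-f'_t|\qquad\text{for all }f,f'\in\mathcal F .$$
For a linear class, this holds if each feature in $Y$ is a combination of those in $Y_0$ with coefficients of $\ell_1$-norm at most $C$. That is the condition of [Zan+19], imposed on every subset of the features.

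**Proposition 1.** *Suppose $\mathcal F$ has $k$ anchors with amplification $C$. Let $\epsilon\in(0,1/2]$ and $\xi=\epsilon/(10H^2C^H)$. Then*
$$K(\epsilon,\xi)\le100(k+1)H^5C^{2H}/\epsilon^2 .$$
*If $\mathcal F$ is also scalable, an online learner returns a $7\epsilon$-optimal policy with high probability after $\tilde O(kH^6C^{2H}\epsilon^{-2}\ln2\mathcal N)$ episodes, on every instance with $\epsilon^{app}\le\epsilon/(20H^2C^H)$.*

This is the guarantee of LAVIER, including its tolerance to approximation error, with an extra factor of about $H\ln\mathcal N$ and no generative model. The learner is not told which features are reachable or how to reach them. Sect. 5 shows that anchors for the full feature set alone would not be enough.

The next result gives a way to verify the condition.

**Proposition 2.** *Let $\psi:\Omega\to\mathbb R^d$ be a basis, and let $r_m$ be the dimension of the span of all products of $m$ of its coordinates. Every linear class on $\Phi=\{c\,\psi(\omega):c\in[0,1],\ \omega\in\Omega\}$ is scalable and has $r_m$ anchors with amplification $C=r_m^{1/m}$. In particular, $C^H\le e$ whenever $m\ge H\ln r_m$.*

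## 5 Examples

**Linear models.** A linear class lies in the unit ball of a normed space of dimension at most $dH$, so $\ln\mathcal N(\gamma)\le dH\ln(1+2/\gamma)$. For every star-shaped $\Phi$ and every action set, Thm. 1 gives
$$N_{\rm on}(2\epsilon)\le\tilde O\big(dH^2\,(N_{\rm kn}(\epsilon)+H^2/\epsilon^2)\big).$$
Hence superpolynomial online lower bounds extend to planners that know the transitions, and polynomial planners yield polynomial online learners. The polynomial equivalence also covers planners that query the simulator while acting (App. B). In particular, the question raised in [WSG22], whether linear $Q^\star$ is tractable with a fixed number of actions and stochastic transitions, has the same answer under global, local and online access.

**Polynomial, Fourier and radial bases.** Let the raw input lie in $\mathbb R^D$. Three standard bases satisfy $r_m\le d\,m^D$:

| Basis | $d$ | Bound on $r_m$ |
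|---|---|---|
| Polynomials of total degree at most $q$ | $\binom{q+D}{D}$ | $\binom{qm+D}{D}$ |
| Fourier basis with frequencies in $\{-q,\dots,q\}^D$ | $(2q+1)^D$ | $(2qm+1)^D$ |
| Gaussians of equal width on a regular grid | $(q+1)^D$ | $(qm+1)^D$ |

For the last row, a product of $m$ such Gaussians is determined, up to a constant, by the sum of their centers. Using one copy of the basis per action multiplies both $d$ and $r_m$ by $|\mathcal A|$.

Since $\ln m\le m/(2HD)+\ln(2HD)$, the choice $m=\lceil2H(\ln d+D\ln(2HD))\rceil$ satisfies $m\ge H\ln r_m$. For fixed $D$, Props. 1 and 2 then give an online sample complexity of
$$\tilde O\big(d^2H^{D+7}/\epsilon^2\big).$$
Only $Q^\star$ needs to lie in the span of the basis. The order $q$ is unrestricted and the transitions may be discontinuous.

**Scalability cannot be dropped.** The following is an adaptation of the construction in [WWK21].

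**Proposition 3.** *For all large $d$ and $H$ there is a finite class, linear in dimension $d$ and with $\ln|\mathcal F|\le d$, such that $N_{\rm gen}(\epsilon)=O(Hd^5\ln(dH))$ for every $\epsilon$, while $N_{\rm on}(1/40)\ge2^{\Omega(\min\{d,H\})}-O(H)$.*

The values of this class lie on a lattice, so a planner can round its errors away at every timestep. Scaling the features destroys the lattice, just as it destroys an action gap.

All features in this example have $\ell_1$-norm at most $\sqrt d$. Add to each layer $d$ unreachable states, which end the episode and whose features are $\sqrt d$ times the coordinate vectors. The full feature set then has $d$ anchors with amplification one, while the online problem is unchanged. This is why Sect. 4 asks for anchors in every subset.

## 6 Conclusion

**Related work.** Anchors and core states were developed for generative models [Zan+19; SS20]. Online guarantees without Bellman closure are known for deterministic systems [WV13], aggregated states [DVZ19], Lipschitz $Q^\star$ [SBY19], and jointly linear $Q^\star$ and $V^\star$ [Du+21]. Results for higher-order bases and kernels impose smoothness on the Bellman operator or the transitions [Mar+24; HS26]. Weisz, György and Szepesvári [WGS23] removed the simulator under the stronger assumption that the values of *all* policies are linear. The benefits of simulators shown in [WWK21; Li+21; MFR24] depend on an action gap or on coverability. These are further restrictions on the instance, so they do not conflict with Thm. 1.

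Several ingredients of our proofs come from earlier work.

- Def. 1 is analogous to the extended teaching dimension [Heg95] and to the decision-estimation coefficient [Fos+21; FGH23]. Lem. 1 follows the change-of-measure pattern of the lower bounds for the latter.
- Lem. 3 uses the information-ratio method [RV16] with minimax duality [LS19]. Grouping models into convex sets, so that one pays only for the number of groups, appears in [LWZ25; CR25].
- The transformation in Lem. 2 is a Doob transform, known for MDPs as a similarity transformation [Vei69]. In [WSG22] it is remarked that the early termination of [WWK21] plays the role of the shrinking values of [WAS21].
- Prop. 2 is the tensor-power argument of [Blo+12; Bar14].

The new step is to choose the transformation from the residual that remains to be collected. This turns an analogy between two particular constructions into a reduction for every scalable class.

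**Future work.** The main open question is whether the reduction can be made computationally efficient. We also do not know whether the factor $H\ln\mathcal N$ in Thm. 1 is necessary, whether the output policy can always be made Markov, or whether convexity of $\mathcal F$ can replace scalability.

## References

[Bar14] A. Barvinok. "Thrifty approximations of convex bodies by polytopes". In: *International Mathematics Research Notices* (2014).

[Blo+12] T. Bloom, L. Bos, J.-P. Calvi, and N. Levenberg. "Polynomial interpolation and approximation in $\mathbb C^d$". In: *Annales Polonici Mathematici* 106 (2012).

[CR25] F. Chen and A. Rakhlin. "Decision making in changing environments: robustness, query-based learning, and differential privacy". In: *COLT*. 2025.

[Du+20] S. Du, S. Kakade, R. Wang, and L. Yang. "Is a good representation sufficient for sample efficient reinforcement learning?" In: *ICLR*. 2020.

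[Du+21] S. Du et al. "Bilinear classes: a structural framework for provable generalization in RL". In: *ICML*. 2021.

[DVZ19] S. Dong, B. Van Roy, and Z. Zhou. "Provably efficient reinforcement learning with aggregated states". arXiv:1912.06366.

[FGH23] D. Foster, N. Golowich, and Y. Han. "Tight guarantees for interactive decision making with the decision-estimation coefficient". In: *COLT*. 2023.

[Fos+21] D. Foster, S. Kakade, J. Qian, and A. Rakhlin. "The statistical complexity of interactive decision making". arXiv:2112.13487.

[Heg95] T. Hegedüs. "Generalized teaching dimensions and the query complexity of learning". In: *COLT*. 1995.

[HS26] H. Hu and D. Simchi-Levi. "Minimax regret for Sobolev kernel-based reinforcement learning". arXiv:2610.34045.

[JLM21] C. Jin, Q. Liu, and S. Miryoosefi. "Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms". In: *NeurIPS*. 2021.

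[Li+21] G. Li, Y. Chen, Y. Chi, Y. Gu, and Y. Wei. "Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting". In: *NeurIPS*. 2021.

[LS19] T. Lattimore and C. Szepesvári. "An information-theoretic approach to minimax regret in partial monitoring". In: *COLT*. 2019.

[LWZ25] H. Liu, C.-Y. Wei, and J. Zimmert. "Decision making in hybrid environments: a model aggregation approach". In: *COLT*. 2025.

[Mar+24] D. Maran, A. M. Metelli, M. Papini, and M. Restelli. "Local linearity: the key for no-regret reinforcement learning in continuous MDPs". In: *NeurIPS*. 2024.

[MFR24] Z. Mhammedi, D. Foster, and A. Rakhlin. "The power of resets in online reinforcement learning". In: *NeurIPS*. 2024.

[Put94] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[RV16] D. Russo and B. Van Roy. "An information-theoretic analysis of Thompson sampling". In: *JMLR* 17 (2016).

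[SBY19] S. Sinclair, S. Banerjee, and C. L. Yu. "Adaptive discretization for episodic reinforcement learning in metric spaces". In: *POMACS* 3 (2019).

[Sio58] M. Sion. "On general minimax theorems". In: *Pacific Journal of Mathematics* 8 (1958).

[SS20] R. Shariff and C. Szepesvári. "Efficient planning in large MDPs with weak linear function approximation". In: *NeurIPS*. 2020.

[Vei69] A. F. Veinott. "Discrete dynamic programming with sensitive discount optimality criteria". In: *Annals of Mathematical Statistics* 40 (1969).

[WAS21] G. Weisz, P. Amortila, and C. Szepesvári. "Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions". In: *ALT*. 2021.

[WGS23] G. Weisz, A. György, and C. Szepesvári. "Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore". In: *NeurIPS*. 2023.

[WSG22] G. Weisz, C. Szepesvári, and A. György. "TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions". In: *ALT*. 2022.

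[WV13] Z. Wen and B. Van Roy. "Efficient exploration and value function generalization in deterministic systems". In: *NIPS*. 2013.

[WWK21] Y. Wang, R. Wang, and S. Kakade. "An exponential lower bound for linearly realizable MDPs with constant suboptimality gap". In: *NeurIPS*. 2021.

[Zan+19] A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. "Limiting extrapolation in linear approximate value iteration". In: *NeurIPS*. 2019.

## A Technical Tools

**Proposition 4** (Minimax [Sio58]). *Let $\mathcal P$ be a finite set and $\mathcal U$ a nonempty, uniformly bounded set of real functions on it. With $q$ ranging over distributions on $\mathcal P$ and $\mu$ over finitely supported distributions on $\mathcal U$,*
$$\max_q\inf_{u\in\mathcal U}\mathbb E_{j\sim q}\,u(j)=\inf_\mu\max_{j\in\mathcal P}\mathbb E_{u\sim\mu}\,u(j).$$

Taking $\mathcal P$ to be the deterministic Markov policies of an instance gives
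$$\frac1{K_{\rm on}(\epsilon,\xi)}=\inf_{\mathcal M}\ \inf_\mu\ \max_\pi\sum_{s,a}d^\pi(s,a)\,\mathbb E_{f\sim\mu}\,\ell\big(e^f(s,a)\big),\tag{2}$$
where $\mu$ is finitely supported on functions with excess greater than $\epsilon$ in $\mathcal M$.

**Proposition 5** (Value decomposition). *Let $\Delta^f(s,a)=V^f(s)-Q^f(s,a)\in[0,2]$. In any instance, for any policy $\pi$,*
$$\mathrm{ex}(f)\le\mathbb E_\rho V^f-J(\pi)=\sum_{s,a}d^\pi(s,a)\big(\Delta^f(s,a)+e^f(s,a)\big).\tag{3}$$

*Proof.* Set $V^f=0$ after the episode ends. The terms $V^f(s_t)-R_t-V^f(s_{t+1})$ sum to $V^f(s_1)-\sum_tR_t$. Given the past and the action, each has mean $\Delta^f(s_t,a_t)+e^f(s_t,a_t)$. ∎

**Hellinger distance.** For distributions on a finite set, let $\mathsf D(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the following standard facts.

- $\sqrt{\mathsf D}$ is a metric.
- $\mathsf D$ is convex and does not increase under coarsening.
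- $\mathsf D\le\mathrm{KL}$ and $\|P-Q\|_1\le2\sqrt{\mathsf D(P,Q)}$.

For $\eta>0$, the inequality $Q\le(1+\eta)P+(1+1/\eta)(\sqrt P-\sqrt Q)^2$ holds pointwise. Hence, for $0\le G\le G_{\max}$,
$$\mathbb E_QG\le(1+\eta)\,\mathbb E_PG+(1+1/\eta)\,G_{\max}\,\mathsf D(P,Q).\tag{4}$$

## B Proof of Lemma 1

Fix an instance $\mathcal M$. Replace each reward by a $\pm3$-valued variable with the same mean, independent of the next state. This changes no residual, no excess, and not the set of vectors $d^\pi$.

For $f\in\mathcal F$, let $\mathcal M_f$ be the same instance with mean rewards $r+e^f=Q^f-pV^f\in[-2,2]$. The function $Q^f$ satisfies the Bellman equations of $\mathcal M_f$, so $\mathcal M_f$ is realizable. For $\pm3$-valued variables with means $b,b'\in[-2,2]$,
$$\mathrm{KL}\le\chi^2=\frac{(b-b')^2}{9-b'^2}\le\frac{(b-b')^2}5.\tag{5}$$

Fix $f$ with $\mathrm{ex}(f)>\epsilon+3\alpha$ in $\mathcal M$. Below, $d^\pi$ and $e^f$ always refer to $\mathcal M$.

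*Step 1: a policy $\pi$ that is $\epsilon$-optimal in $\mathcal M_f$ satisfies*
$$X:=\sum_{s,a}d^\pi(s,a)\,e^f(s,a)^2\ge\alpha^2/H.\tag{6}$$

Let $G=\sum_t\Delta^f(s_t,a_t)\in[0,2H]$. Applying (3) in $\mathcal M_f$, where the residual vanishes, gives $\mathbb E_{\mathcal M_f}G\le\epsilon$. By (5) and the chain rule, the trajectory laws of $\pi$ in $\mathcal M$ and $\mathcal M_f$ satisfy $\mathsf D\le X/5$. Now apply (3) in $\mathcal M$. Bound the gaps by (4) with $\eta=\alpha/\epsilon\le1$, and the residuals by Cauchy–Schwarz:
$$\mathrm{ex}(f)\le\epsilon+\alpha+\frac{2\epsilon}\alpha\cdot2H\cdot\frac X5+\sqrt{HX}.$$
If $HX<\alpha^2$, the right side is below $\epsilon+3\alpha$, a contradiction.

*Step 2: the design.* Run a known-dynamics learner with budget $N=N_{\rm kn}(\epsilon)$ on $\mathcal M$. Let $n_0(s,a)$ be its expected number of queries to $(s,a)$. Let $\bar d$ be the expectation of $d^{\hat\pi}$ over its output $\hat\pi$. Define
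$$n=n_0+\frac{3H}{\alpha^2}\,\bar d .$$
This design does not depend on $f$, and its size is at most $N+3H^2/\alpha^2$.

If $\sum n_0(e^f)^2\ge1$, the safety condition holds for $f$. Otherwise, (5) and Pinsker's inequality show that the runs on $\mathcal M$ and $\mathcal M_f$ are within total variation $\sqrt{1/10}<1/3$. So, on $\mathcal M$, the output is $\epsilon$-optimal for $\mathcal M_f$ with probability at least $1/3$. By (6), $\sum\bar d\,(e^f)^2\ge\alpha^2/(3H)$, and the condition holds again.

For an online learner, pad every run to exactly $N$ episodes and let $n_0$ count visits. The argument is unchanged, and now $n=(N+3H/\alpha^2)\,d^\pi$ for a mixture policy $\pi$. This bound holds even if the online learner sees the states and knows everything except the rewards. ∎

*Planners that query while acting.* Suppose a planner makes at most $N$ queries during an episode and earns expected return at least $J^\star-\epsilon$ on every realizable instance. Let $n_0$ and $d$ be its expected query counts and visit probabilities on $\mathcal M$. Step 1 applies to the law of the whole interaction, with $X=\sum(n_0+d)(e^f)^2$. Hence $(H/\alpha^2)(n_0+d)$ is safe, and $K(\epsilon+3\alpha)\le H(N+H)/\alpha^2$.

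## C Proof of Lemma 2

Fix an instance $\mathcal M$ and a finitely supported distribution $\mu$ on functions with excess greater than $\epsilon+\alpha$. Define
$$i(s,a)=\mathbb E_{f\sim\mu}\,\ell\big(e^f(s,a)\big),\qquad I(s)=\max_a\Big[i(s,a)+\sum_{s'}p(s'|s,a)I(s')\Big].$$
By dynamic programming, $\mathbb E_\rho I=\max_\pi\sum d^\pi i$. Take any $\lambda>\mathbb E_\rho I$ and set
$$w(s)=1+\frac{\alpha}{\epsilon\lambda}\,I(s).$$
Since $i\ge0$ and $p(\cdot|s,a)$ has mass at most one,
$$w\ge1,\qquad\sum_{s'}p(s'|s,a)\,w(s')\le w(s),\qquad\mathbb E_\rho w\le1+\frac\alpha\epsilon.\tag{7}$$

Define $\widetilde{\mathcal M}$ on the same states by
$$\tilde\phi(s)=\frac1{w(s)}\cdot\phi(s),\qquad\tilde r(s,a)=\frac{r(s,a)}{w(s)},$$
$$\tilde p(s'|s,a)=p(s'|s,a)\frac{w(s')}{w(s)},\qquad\tilde\rho(s)=\frac{\rho(s)w(s)}{\mathbb E_\rho w}.$$
By scalability and (7), this is an instance.

For every $f$, scalability gives $\tilde Q^f=Q^f/w$ and $\tilde V^f=V^f/w$. For any function $V$ on states,
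$$\tilde r(s,a)+\sum_{s'}\tilde p(s'|s,a)\frac{V(s')}{w(s')}=\frac1{w(s)}\Big(r(s,a)+\sum_{s'}p(s'|s,a)V(s')\Big).$$
Taking $V=V^f$ yields $\tilde e^f=e^f/w$. Backward induction with $V=V^\star$ yields $\tilde V^\star=V^\star/w$. Consequently, every $f$ in the support of $\mu$ has
$$\widetilde{\mathrm{ex}}(f)=\frac{\mathrm{ex}(f)}{\mathbb E_\rho w}>\frac{\epsilon+\alpha}{1+\alpha/\epsilon}=\epsilon .$$

For $w\ge1$ we have $\ell(u/w)\le\ell(u)/w^2$. Using also $i(s,a)\le I(s)$ and $(1+b)^2\ge4b$, we obtain at *every* pair
$$\mathbb E_{f\sim\mu}\,\ell\big(\tilde e^f(s,a)\big)\le\frac{I(s)}{w(s)^2}\le\frac{\epsilon\lambda}{4\alpha}.$$
Averaging the safety condition over $\mu$ shows that every $(\epsilon,\xi)$-safe design for $\widetilde{\mathcal M}$ has size at least $4\alpha/(\epsilon\lambda)$. Thus $\lambda\ge4\alpha/(\epsilon K(\epsilon,\xi))$. Let $\lambda$ decrease to $\mathbb E_\rho I$ and apply (2) at accuracy $\epsilon+\alpha$. ∎

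## D Proof of Lemma 3

**Rounding.** Note that $\gamma\le\alpha/8$. Let $\mathcal G\subset\mathcal F$ be a $\gamma$-net of size $\mathcal N(\gamma)$. Partition $\mathcal X$ into finitely many cells on which every $g_t(\cdot,a)$ with $g\in\mathcal G$ varies by at most $\gamma$, and pick a representative in each cell.

The learner replaces each observed feature by its representative $x_t$. It replaces each reward by a random $y_t\in\{-3,3\}$ whose conditional mean is that reward. A *rule* is a deterministic map from rounded histories $(x_1,a_1,y_1,\dots,x_t)$ to actions. There are finitely many rules, and each defines a policy.

**Labels.** Call an instance *admissible* if its approximation error is at most $\xi/2$. For each admissible instance, fix $g\in\mathcal G$ such that
$$|g_t(x,a)-Q^\star(s,a)|\le\xi/2+2\gamma\le\alpha/2$$
whenever $s\in\mathcal S_t$ and $x$ represents $\phi(s)$. Write $g_t(x)=\max_ag_t(x,a)$, with value zero after the episode ends. Let $v$ be a multiple of $\alpha$ nearest to $\mathbb E\,g_1(x_1)$.

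The label of the instance is $z=(g,v)$. There are at most $Z=4\mathcal N(\gamma)/\alpha$ labels, and
$$|v-\mathbb E\,g_1(x_1)|\le\alpha/2,\qquad|v-J^\star|\le\alpha.\tag{8}$$
Let $u_t=g_t(x_t,a_t)-y_t-g_{t+1}(x_{t+1})$, so that $|u_t|\le5$. The Bellman equation for $Q^\star$ gives
$$\big|\mathbb E[u_t\mid\text{true state, action and past}]\big|\le\xi+4\gamma\le1.\tag{9}$$

**The history MDP.** Let $\nu$ be a finitely supported prior on admissible instances. Let $m$ be a median of $v$, and let $\nu_-$ be $\nu$ conditioned on $v\le m$.

The states of $\bar{\mathcal M}$ are the rounded histories that can occur under $\nu_-$. The feature of a history is its last $x_t$. The initial feature, and the outcome $(y_t,x_{t+1})$ of each action, follow the predictive law under $\nu_-$. This is an instance, because its mean rewards are averages of numbers in $[-2,2]$.

A deterministic Markov policy of $\bar{\mathcal M}$, extended arbitrarily to other histories, is a rule. Its value in $\bar{\mathcal M}$ is the $\nu_-$-average of its true values. Let $\bar J$ be the optimal value of $\bar{\mathcal M}$.

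**Lemma 4** (Stop or learn).

*(a) If $\bar J\ge m-\epsilon-2\alpha$, an optimal rule of $\bar{\mathcal M}$ is $(\epsilon+4\alpha)$-optimal with $\nu$-probability at least $\alpha/(10\epsilon)$.*

*(b) Otherwise, for some rule, the mutual information under $\nu$ between the label and the rounded trajectory is at least $\kappa=1/(31104L)$.*

*Proof of (a).* By (8), $J^\star\le m+\alpha$ under $\nu_-$. The suboptimality of the rule is therefore a nonnegative variable with $\nu_-$-mean at most $\epsilon+3\alpha$. By Markov's inequality, it is at most $\epsilon+4\alpha$ with $\nu_-$-probability at least $\alpha/(\epsilon+4\alpha)\ge\alpha/(5\epsilon)$. Finally, $\nu(v\le m)\ge1/2$.

*Proof of (b).* For a given rule, let $P$, $P_z$ and $\bar P$ be the laws of the rounded trajectory under $\nu$, under $\nu$ given the label $z$, and under $\nu_-$. By convexity, $\mathsf D(\bar P,P)\le2\,\mathbb E_z\mathsf D(P_z,P)$. Hence
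$$\mathbb E_z\mathsf D(P_z,\bar P)\le2\,\mathbb E_z\mathsf D(P_z,P)+2\,\mathsf D(\bar P,P)\le6\,\mathbb E_z\mathrm{KL}(P_z\|P).$$
The last expectation is the mutual information. It suffices to find a rule with
$$\mathbb E_z\mathsf D(P_z,\bar P)\ge\frac1{5184L}.\tag{10}$$

Split the labels with $v\ge m$ into two sets. The set $\mathcal Z_1$ contains those with $\mathbb E_{\bar P}\,g_1(x_1)\ge m-2\alpha$, and $\mathcal Z_2$ contains the rest. One of the two has probability at least $1/4$.

Suppose it is $\mathcal Z_2$. For $z\in\mathcal Z_2$, (8) shows that the means of $g_1(x_1)$ under $P_z$ and $\bar P$ differ by more than $\alpha$. So $\mathsf D(P_z,\bar P)\ge\alpha^2/4\ge1/(4L)$ for every rule, and (10) follows.

Suppose it is $\mathcal Z_1$. Every $g$ that appears in $\mathcal Z_1$ has excess greater than $\epsilon$ in $\bar{\mathcal M}$. By (2), there is a rule $\pi$ such that, in $\bar{\mathcal M}$,
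$$\mathbb E\Big[\sum_{s,a}d^\pi(s,a)\,\ell\big(e^g(s,a)\big)\ \Big|\ z\in\mathcal Z_1\Big]\ge\frac HL.\tag{11}$$

We now bound these residuals by the Hellinger distance. Fix $z=(g,v)$ and a history $s$ in layer $t$ of $\bar{\mathcal M}$ with $\bar P(s)>0$. Let $o$ range over the outcomes of step $t$, including the end of the episode, and put
$$\mathsf D_s=\sum_o\Big(\sqrt{P_z(s,o)}-\sqrt{\bar P(s,o)}\Big)^2 .$$
Let $b_s=\mathbb E_{P_z}[u_t|s]$, or $b_s=0$ if $P_z(s)=0$. Averaging (9) over instances and true states gives $|b_s|\le\xi+4\gamma$. In particular $|u_t-b_s|\le6$. Define
$$\beta_s=\mathbb E_{\bar P}[u_t-b_s\,|\,s]=e^g(s,\pi(s))-b_s .$$
Since $\sum_oP_z(s,o)(u_t-b_s)=0$, Cauchy–Schwarz and the triangle inequality give
$$\bar P(s)|\beta_s|\le6\sum_o|\bar P(s,o)-P_z(s,o)|\le6\sqrt{\mathsf D_s}\,\Big(2\sqrt{\bar P(s)}+\sqrt{\mathsf D_s}\Big).$$
If $\mathsf D_s\le\bar P(s)$, this yields $\bar P(s)\beta_s^2\le324\,\mathsf D_s$. If $\mathsf D_s>\bar P(s)$, the same bound follows from $|\beta_s|\le6$.

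Next, $\ell(e^g(s,\pi(s)))\le(|\beta_s|+4\gamma)^2\le2\beta_s^2+32\gamma^2$. Within one layer the events $(s,o)$ are disjoint, so $\sum_s\mathsf D_s\le\mathsf D(P_z,\bar P)$. Summing over the layers,
$$\sum_{s,a}d^\pi(s,a)\,\ell\big(e^g(s,a)\big)\le648H\,\mathsf D(P_z,\bar P)+32H\gamma^2 .$$
The last term equals $H/(2L)$. With (11), we get $\mathbb E[\mathsf D(P_z,\bar P)\mid z\in\mathcal Z_1]\ge1/(1296L)$, which implies (10). ∎

**From one step to a learner.** Run Algorithm 1 with $T=\lceil2\ln Z/\kappa\rceil$, choosing among rules. Episodes are independent given the instance, so Lem. 4 applies to every posterior.

By the chain rule, the expected total information about the label is at most $\ln Z$. By Lem. 4(b), the expected number of episodes played is therefore at most $\ln Z/\kappa\le T/2$. So the algorithm returns inside its loop with probability at least $1/2$. By Lem. 4(a), applied to the posterior at that time, its output is $(\epsilon+4\alpha)$-optimal with overall probability at least $\alpha/(20\epsilon)$.

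There are finitely many deterministic learners that use at most $T$ episodes of rounded observations and output a rule. For every finitely supported prior, we have found one with average success probability at least $\alpha/(20\epsilon)$. By Prop. 4, a single mixture of them has this success probability on every admissible instance.

**Confidence.** Run the mixture $R=\lceil(20\epsilon/\alpha)\ln(2/\delta)\rceil$ times independently. With probability at least $1-\delta/2$, some output is $(\epsilon+4\alpha)$-optimal.

Evaluate each output on $\lceil72H^2\alpha^{-2}\ln(4R/\delta)\rceil$ fresh episodes. Returns lie in $[-3H,3H]$, so by Hoeffding's inequality all estimates are within $\alpha/2$ with probability at least $1-\delta/2$. The output with the best estimate is then $(\epsilon+5\alpha)$-optimal. Since $H^2/\alpha^2\le L$, the total number of episodes is as stated. ∎

## E Proofs of Theorems 1 and 2

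*Theorem 1.* Set $\alpha=\theta\epsilon/9$. Lem. 1 gives
$$K(\epsilon+3\alpha)\le N_{\rm kn}(\epsilon)+\frac{243H^2}{\theta^2\epsilon^2}.$$
Since $(\epsilon+3\alpha)/(4\alpha)\le3/\theta$, Lem. 2 gives $HK_{\rm on}(\epsilon+4\alpha)\le729B$. Apply Lem. 3 at accuracy $\epsilon+4\alpha\le1$, with $\xi=0$ and $L=729B\ge H^2/\alpha^2$. The output is $(\epsilon+9\alpha)$-optimal, and $\epsilon+9\alpha=(1+\theta)\epsilon$. The episode count follows from $(\epsilon+4\alpha)/\alpha\le13/\theta$. ∎

*Theorem 2.* Take $\alpha=\epsilon$ throughout. The lower bounds are Lem. 1, and the first upper bound is Lem. 3. For the second, Lem. 2 gives $K_{\rm on}(2\epsilon)\le K(\epsilon)/4$, and we apply Lem. 3 at accuracy $2\epsilon$. ∎

## F Proofs of Propositions 1–3

*Proposition 1.* Fix an instance. In each layer, choose at most $k$ anchors for the feature-action pairs of that layer, and give each anchor weight $1/\xi^2$. Say that $f$ *passes* a design $n$ if $\sum n\,\ell(e^f)<1$. A function that passes has $|e^f|\le2\xi$ at every anchor.

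If no function passes, the design is safe. Otherwise fix a passing $f^\circ$, let $\pi$ be its greedy policy, and add $d^\pi/\xi^2$ to the design. The total size is at most $(k+1)H/\xi^2$, which is the claimed bound.

Let $f$ pass the enlarged design, and let $U_t$ be the maximum of $|Q^f-Q^{f^\circ}|$ over layer $t$, with $U_{H+1}=0$. We have
$$Q^f-Q^{f^\circ}=e^f-e^{f^\circ}+p\,(V^f-V^{f^\circ}).$$
Evaluating this at the anchors gives $U_t\le C(4\xi+U_{t+1})$, and so $U_t\le4\xi HC^H$. Since $\pi$ is greedy for $f^\circ$, it follows that $\Delta^f(s,\pi(s))\le8\xi HC^H$.

Passing also gives $\sum d^\pi\ell(e^f)<\xi^2$. By Cauchy–Schwarz, $\sum d^\pi|e^f|\le H\xi+\sqrt H\xi$. Now (3) yields $\mathrm{ex}(f)\le10\xi H^2C^H=\epsilon$, so the design is safe.

For the online statement, apply Lem. 2 with $\alpha=\epsilon$, and then Lem. 3 at accuracy $2\epsilon$ with $\alpha=\epsilon$. ∎

*Proposition 2.* Scalability is immediate. Let $Y\subset\Phi$ be finite. The tensors $y^{\otimes m}$, $y\in Y$, span a space of dimension at most $r_m$. Choose among them a basis $y_1^{\otimes m},\dots,y_k^{\otimes m}$ of maximal volume. By Cramer's rule, every $y^{\otimes m}$ is a combination of these with coefficients in $[-1,1]$. Pairing with $w^{\otimes m}$ gives
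$$|w^\top y|^m\le r_m\max_i|w^\top y_i|^m\qquad\text{for all }w\in\mathbb R^d .$$
Take $m$-th roots. ∎

*Proposition 3.* By Hoeffding's inequality and a union bound, there are $n=\lfloor e^{d/256}\rfloor$ vectors $v_1,\dots,v_n\in\{\pm1/\sqrt d\}^d$ with $|v_i^\top v_j|\le1/8$ for $i\ne j$. Let $\mathcal X=\mathcal A=[n]$. Set $p_{ij}=v_i^\top v_j+1/4\in[1/8,3/8]$ for $i\ne j$, and $p_{ii}=0$. The class consists of the functions
$$f^b_t(i,j)=p_{ij}\,v_j^\top v_b,\qquad b\in[n].$$
They are linear in the features $p_{ij}v_j$, and their values are integer multiples of $1/(4d^2)$.

*With a generative model,* proceed backward in any realizable instance. In layer $t$, choose at most $d$ pairs whose features span those of the layer. Given $V^\star$ on layer $t+1$, estimate $Q^\star$ at each chosen pair with error below $1/(8d^2)$, using $O(d^4\ln(dH))$ samples. Round to the lattice and extend linearly. By Hoeffding's inequality and a union bound, this recovers $Q^\star$ exactly with probability at least $2/3$.

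*For the online bound,* consider the instance with states $[n]$ in each layer, each its own feature, and initial state $1$. For $t<H$, action $j$ in state $i$ has mean reward $-p_{ij}/4$. It leads to state $j$ with probability $p_{ij}$ and otherwise ends the episode. Rewards at $t=H$ are zero, so $J^\star\le0$.

For $i\ne b$, action $b$ has $f^b$-value $p_{ib}\ge1/8$, while every other action has value at most $3/64$. Thus $V^{f^b}(i)=p_{ib}$, and $\mathrm{ex}(f^b)\ge1/8$ for all $b\ne1$. For $t<H$ and $j\ne b$,
$$e^{f^b}(i,j)=p_{ij}\big(v_j^\top v_b+\tfrac14-p_{jb}\big)=0 .$$
All other residuals have absolute value at most one.

Every policy reaches layer $t$ with probability at most $(3/8)^{t-1}$. Taking $\mu$ uniform over $b\ne1$ in (2) gives
$$\frac1{K_{\rm on}(1/10)}\le\frac2{n-1}+\Big(\frac38\Big)^{H-1}.$$
Lem. 1 with $\epsilon=\alpha=1/40$ completes the proof. ∎
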